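# THE GAUSSIAN MIXTURE SIEVE WITH BIC: RATES OF CONVERGENCE AT AN ARBITRARY DENSITY

Claude

*Autonomous unpublished manuscript*

Gaussian mixtures are commonly fitted by maximum likelihood, with the number of components chosen by BIC. Existing risk bounds for penalized mixtures require larger penalties and involve a Kullback-Leibler approximation error, which is infinite when the tails are heavy. We remove both restrictions. For every density on $\mathbb R^d$, the squared Hellinger risk of the ordinary BIC estimator, with component scales kept in a polynomial range, is within a factor of order $(\log n)^2$ of the best tradeoff between squared Hellinger approximation error and number of components. With a penalty of order $(\log n)^2$ per component, the approximation error is multiplied only by a constant. On the line, BIC is consistent at every density, and under mild conditions it attains a given polynomial rate, up to logarithms, if and only if ideal piecewise polynomial approximation of the root density does. In every dimension it attains the minimax rate for log-concave densities, up to logarithms.

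KEY WORDS: BIC; Density Estimation; Mixtures; Oracle Inequalities; Robustness; Sieves.

## 1. INTRODUCTION

A standard way to estimate a density is to fit Gaussian mixtures by maximum likelihood and let BIC pick the number of components (Roeder and Wasserman 1997, Fraley and Raftery 2002). Genovese and Wasserman (2000) obtained rates for the mixture sieve when the number of components is set in advance and the true density $f_0$ is itself a mixture. Their bounds break down when the tails are heavy. They suspected that the estimator can then be inconsistent, and they proposed adding a long-tailed component. They also left open the problem of choosing the number of components from the data. We show that choosing it from the data, in the way that is already customary, removes the sensitivity to the tails.

Much has been learned since their paper. Ghosal and van der Vaart (2001) and Zhang (2009) sharpened the rates when $f_0$ is a mixture. Keribin (2000) and Gassiat and van Handel (2013) proved that BIC recovers the order of certain finite mixtures. Li and Barron (2000) and Maugis and Michel (2011) gave oracle inequalities for penalized mixtures. These lead to adaptive rates for smooth densities (Maugis-Rabusseau and Michel 2013; see also Zou et al. 2026) through approximation results such as those of Kruijer, Rousseau and van der Vaart (2010), who assume a smooth log-density and thin tails.

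These oracle inequalities do not cover the BIC constant. They also measure bias by Kullback-Leibler divergence, which is infinite unless $f_0$ has two moments (see Nguyen 2026). Hellinger bias terms have been obtained for mixtures by replacing the likelihood with a robust criterion (Baraud and Birgé 2018, Lecestre 2023, Compton and Li 2026). A hint that this might be unnecessary comes from Hennig (2004), who showed that BIC avoids breakdown by giving extreme outliers their own components.

Let $\phi(x;\mu,\Sigma)$ be the Gaussian density on $\mathbb R^d$. Given $0<s\le S$, which may depend on $n$, define

$$\mathcal M_k=\Big\{\sum_{j=1}^k p_j\phi(\cdot\,;\mu_j,\Sigma_j):\ p_j\ge0,\ \sum_jp_j=1,\ s^2I\le\Sigma_j\le S^2I\Big\}.$$

The means are unrestricted. Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P_0$ with density $f_0$. The estimator $(\hat k,\hat f)$ is any measurable maximizer of

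$$\sum_{i=1}^n\log f(X_i)-\lambda k,\qquad k\ge1,\ f\in\mathcal M_k. \tag{1}$$

A maximizer exists because the likelihood is bounded and the means can be confined to the convex hull of the data. Put

$$r=\frac{(d+1)(d+2)}2,\qquad L=\log\frac{nS}{s}.$$

The model $\mathcal M_k$ has $rk-1$ parameters, so BIC is the choice $\lambda=(r/2)\log n$. For nonnegative integrable functions, write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Our benchmark is

$$R_n(f_0)=\inf_{k\ge1}\Big\{d_H^2(f_0,\mathcal M_k)+\frac kn\Big\}.$$

Section 2 gives a likelihood ratio bound that is precise enough for BIC. Section 3 turns it into oracle inequalities. Section 4 studies how quickly mixtures approximate densities that are not mixtures, and Section 5 derives the rates. Section 6 lists some questions that remain.

Our principal result is that, if $S/s\le n^{(d+3)/(d+2)}$, the BIC estimator satisfies

$$E\,d_H^2(f_0,\hat f)\le C(\log n)^2R_n(f_0)\qquad\text{for every density } f_0,$$

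with $C$ depending only on $d$. There is no condition on tails, smoothness or positivity, and no upper limit on $k$. A somewhat larger penalty removes the logarithms from the bias term. We also prove a converse, which identifies the densities at which a given polynomial rate is attained.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ unless we say otherwise, and $n\ge n_0(d)$.

## 2. A LIKELIHOOD RATIO BOUND WITH THE BIC CONSTANT

We will often use $d_H^2(f,g)\le\int|f-g|$ and the following inequality, which is Lemma 4 in the 1998 preprint version of Genovese and Wasserman (2000):

$$d_H^2\Big(\sum_jf_j,\sum_jg_j\Big)\le\sum_jd_H^2(f_j,g_j). \tag{2}$$

For a nonnegative integrable function $u$, define

$$W(u)=\sum_{i=1}^n\log\frac{u(X_i)}{f_0(X_i)}-n\Big(\int u-1\Big).$$

THEOREM 1. *Let $f_0$ be any density and $b\ge0$ a fixed integrable function. Let $B$ be a fixed union of $k$ cubes of side $2\rho S$, where $\rho=\sqrt{8(d+4)L}$. Let $0<\delta\le1/2$, $\kappa\ge1$ and $\Lambda=3+\kappa/(1-\delta)$. There is a random variable $Z\ge0$ with*

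$$EZ\le2+Ce^{-\kappa}\Gamma,\qquad \Gamma=Ln^{r/2}+k\,\delta^{-r/2}L^{1+d/2}(S/s)^{(d+1)^2/4}, \tag{3}$$

*such that, almost surely,*

$$W(f+b)\le\Lambda m-\frac\delta4\,n\,d_H^2(f+b,f_0)+Z \tag{4}$$

*for all $m\ge0$ and all $f=\sum_{j=1}^mp_j\phi(\cdot\,;\mu_j,\Sigma_j)$ with $0\le p_j\le1$, $\mu_j\in B$ and $s^2I\le\Sigma_j\le S^2I$.*

The proof takes three lemmas. It replaces brackets by random rounding, which needs only a coarse grid. It then counts a heavy component in full only if it fits under $f_0$. By rescaling we may take $S=1$.

### 2.1. Rounding the Components

Call $a=\nu\phi(\cdot\,;\mu,\Sigma)$, with $\nu>0$, an *atom* of mass $\nu$. The logarithms of the atoms form an open subset of the $r$-dimensional space $\mathcal Q$ of polynomials of degree at most two. For $v\in\mathcal Q$, put $\|v\|_a^2=\int v^2a$.

LEMMA 1. *There is $c_0=c_0(d)>0$ with the following property. If $\nu\ge1$ and $\|v\|_a\le c_0$, then $a'=ae^v$ is an atom, with parameters $(\nu',\mu',\Sigma')$, and*

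*(i) $\frac12\|w\|_a\le\|w\|_{a'}\le2\|w\|_a$ for all $w\in\mathcal Q$;*

*(ii) $\nu/2\le\nu'\le2\nu$, $\ \Sigma/2\le\Sigma'\le2\Sigma$ and $|\Sigma^{-1/2}(\mu'-\mu)|\le1$;*

*(iii) $d_H^2(a,a')\le1$ and $|\int a'-\int a(1+v)|\le1$.*

PROOF. After an affine change of variables, $a=\nu\phi$ with $\phi$ standard normal. Then $\|v\|_\phi\le c_0\nu^{-1/2}\le c_0$. For small $c_0$, (i) and (ii) follow from continuity at $v=0$. By Taylor expansion in $v$, both quantities in (iii) are at most $C\nu\|v\|_\phi^2\le Cc_0^2$. □

Let $\mathcal A$ be the set of atoms with $1\le\nu\le n$, $\mu\in B$ and $s^2I\le\Sigma\le I$. Let $\mathcal A^+$ be the set with $1/2\le\nu\le2n$, $\operatorname{dist}(\mu,B)\le1$ and $s^2I/2\le\Sigma\le2I$. Let $J$ be the Riemannian volume on atoms defined by the norms $\|\cdot\|_a$. Then

$$dJ=c\,\nu^{r/2}\,\frac{d\nu}{\nu}\,d\tau,\qquad d\tau=\frac{d\mu\,d\Sigma}{(\det\Sigma)^{(d+2)/2}}. \tag{5}$$

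Indeed, $\nu^{-r/2}dJ$ and $\nu^{-1}d\nu\,d\tau$ are both invariant under affine changes of variables and under multiplication of atoms by constants. These operations act transitively, so the two measures are proportional.

Define

$$U(a)=\int\big(\sqrt a-\sqrt{nf_0}\big)_+^2 .$$

LEMMA 2. *There is a finite set $\mathcal N$ of atoms such that*

$$\sum_{a'\in\mathcal N}e^{-\delta U(a')/2}\le C\int_{\mathcal A^+}e^{-\delta U/4}\,dJ, \tag{6}$$

*and such that for every $a\in\mathcal A$ there is a random $a'\in\mathcal N$ with*

$$E\log a'(x)=\log a(x)\ \text{ for all }x,\qquad E\int a'\le\int a+1,\qquad d_H(a,a')\le1. \tag{7}$$

PROOF. Let $t=c_0/(40\sqrt r)$ and $\mathcal B(a)=\{ae^v:\|v\|_a\le t\}$. For $a\in\mathcal A$, Lemma 1 gives $\mathcal B(a)\subset\mathcal A^+$ and $J(\mathcal B(a))\ge c$. Hence there is a finite maximal family of $a_l\in\mathcal A$ whose sets $\mathcal B(a_l)$ are disjoint. For each $l$, take a basis $v_{l1},\dots,v_{lr}$ of $\mathcal Q$ that is orthonormal for $\|\cdot\|_{a_l}$. Let $\mathcal N$ consist of the atoms $a_l\exp(\pm5t\sqrt r\,v_{li})$.

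Given $a\in\mathcal A$, the set $\mathcal B(a)$ meets some $\mathcal B(a_l)$. The norms at $a$ and $a_l$ then agree within a factor 4, so $\|\log(a/a_l)\|_{a_l}\le5t$. Therefore $\log a$ is a convex combination of the logarithms of the $2r$ grid atoms attached to $a_l$. Draw $a'=ae^v$ according to these weights. Then $Ev=0$ and $\|v\|_a\le4(5t+5t\sqrt r)\le c_0$, and Lemma 1(iii) gives (7).

The function $\sqrt U$ is 1-Lipschitz for $d_H$. If $a'$ is attached to $a_l$ and $a''\in\mathcal B(a_l)$, then $d_H(a',a'')\le2$, so $U(a'')\le2U(a')+8$. Averaging over the disjoint sets $\mathcal B(a_l)$ gives (6). □

### 2.2. Counting the Components That Fit

LEMMA 3. *For every density $f_0$, $\ \int_{\mathcal A^+}e^{-\delta U/4}\,dJ\le C\Gamma$.*

PROOF. First consider the atoms with $U(a)\ge\nu/8$. The integral over $\nu$ is at most $C\delta^{-r/2}$, and $\mu$ ranges over a set of volume at most $CkL^{d/2}$. In terms of the eigenvalues $e_1\ge\dots\ge e_d$ of $\Sigma$, the Jacobian of $d\Sigma$ is a constant times $\prod_{i<j}(e_i-e_j)\le\prod_ie_i^{d-i}$. So the integral over $\Sigma$ is at most

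$$C\prod_{i=1}^d\int_{s^2/2}^2t^{d/2-i-1}\,dt\le CL\prod_{i>d/2}s^{-(2i-d)}\le CLs^{-(d+1)^2/4}.$$

This accounts for the second term of $\Gamma$.

Now fix $\nu$, and let $F_\nu$ be the set of $(\mu,\Sigma)$ for which $a=\nu\phi\in\mathcal A^+$ has $U(a)<\nu/8$. Where $nf_0<a/4$, the integrand of $U$ is at least $a/4$. Hence, for $(\mu,\Sigma)\in F_\nu$,

$$f_0\ge\frac{\nu}{4n}\,\phi\quad\text{on a set of $\phi$-probability at least }1/2. \tag{8}$$

Suppose $d\ge2$. Choose a compact, orthogonally invariant set $K$ of affinely independent $(d+1)$-tuples of points, having probability at least $1-2^{-d-2}$ under standard normal sampling. Say that $(x_0,\dots,x_d)$ *spans* $(\mu,\Sigma)$ if the tuple $(\Sigma^{-1/2}(x_i-\mu))_i$ lies in $K$. An affinely independent tuple spans a compact set of parameters. By affine invariance, the $\tau$-measure of this set is the same for all such tuples. Thus

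$$\int P_0^{d+1}\{\text{the tuple spans }(\mu,\Sigma)\}\,d\tau\le C.$$

By (8), the integrand is at least $2^{-d-2}(\nu/4n)^{d+1}$ on $F_\nu$. So $\tau(F_\nu)\le C(n/\nu)^{d+1}$. Since $d+1\le r/2$ when $d\ge2$,

$$\int_{1/2}^{2n}\nu^{r/2}\,\tau(F_\nu)\,\frac{d\nu}\nu\le CLn^{r/2}. \tag{9}$$

If $d=1$, then $d\tau=2\sigma^{-2}d\mu\,d\sigma$. The $\tau$-integral of $P_0(|X-\mu|\le2\sigma)$ over the permitted range of $\sigma$ is at most $CL$. By (8), the integrand is at least $c\nu/n$ on $F_\nu$. So $\tau(F_\nu)\le CLn/\nu$, and (9) holds again because $r/2=3/2$. □

### 2.3. Proof of Theorem 1

The summation below is the argument of Barron and Cover (1991). Random discretization has been used for penalized likelihood by Barron, Huang, Li and Luo (2008). What is special here is that convexity makes the rounding favorable at every point $x$.

By the arithmetic-geometric mean inequality, $u^{1-\delta}f_0^\delta\le(1-2\delta)u+2\delta\sqrt{uf_0}$. Together with $t\le e^{t-1}$, this gives, for fixed $u$,

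$$Ee^{(1-\delta)W(u)}\le\exp\Big\{n\int\big[u^{1-\delta}f_0^\delta-(1-\delta)u-\delta f_0\big]\Big\}\le e^{-\delta nd_H^2(u,f_0)}.$$

To each multiset $\{a_1',\dots,a_m'\}$ from $\mathcal N$, associate $u'=b+n^{-1}\sum_ja_j'$. The function $t\mapsto(\sqrt t-\sqrt y)_+^2$ is increasing, convex and zero at zero, hence superadditive. Therefore $nd_H^2(u',f_0)\ge\sum_jU(a_j')$. Summing over all finite multisets, define

$$V=\sum\exp\Big\{(1-\delta)W(u')+\frac\delta2nd_H^2(u',f_0)-\kappa m\Big\}.$$

Lemmas 2 and 3 give

$$EV\le\prod_{a'\in\mathcal N}\big(1-e^{-\kappa-\delta U(a')/2}\big)^{-1}\le\exp(Ce^{-\kappa}\Gamma).$$

So $Z=2\log(1+V)$ satisfies (3), and for every $u'$,

$$W(u')\le\frac{\kappa m}{1-\delta}-\frac\delta2nd_H^2(u',f_0)+Z. \tag{10}$$

Now hold the data fixed and let $f=\sum_jp_j\phi_j$ be as in the theorem. Round each atom $\max(np_j,1)\phi_j$ by Lemma 2, obtaining a random $u'$. The map $(t_j)\mapsto\log(b(x)+n^{-1}\sum_je^{t_j})$ is convex. By (7) and Jensen's inequality, the average of $\log u'(x)$ is at least $\log(f+b)(x)$ for every $x$. The average of $n\int u'$ is at most $n\int(f+b)+2m$. Hence some realization has $W(u')\ge W(f+b)-2m$.

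By (2), every realization has $nd_H^2(u',f+b)\le4m$. Thus $nd_H^2(u',f_0)\ge\frac n2d_H^2(f+b,f_0)-4m$. Substituting in (10) proves (4). □

## 3. CHOOSING THE NUMBER OF COMPONENTS

THEOREM 2. *Let $\lambda=(r/2)\log n$ and $S/s\le n^{(d+3)/(d+2)}$. For every density $f_0$ on $\mathbb R^d$,*

$$E\,d_H^2(f_0,\hat f)\le C(\log n)^2R_n(f_0)\qquad\text{and}\qquad E\hat k\le C(\log n)\,nR_n(f_0).$$

THEOREM 3. *Let $s\le S$ be arbitrary and $\lambda\ge4rL$. For every density $f_0$ on $\mathbb R^d$,*

$$E\,d_H^2(f_0,\hat f)\le C\inf_k\Big\{\Big(1+\frac{L^2}\lambda\Big)d_H^2(f_0,\mathcal M_k)+\frac{k\lambda}n\Big\}\qquad\text{and}\qquad E\hat k\le CnR_n(f_0).$$

Both rest on the fact that mixtures can be combined at an additive cost in penalty. We compare $\hat f$ with three competitors, each built from a fixed approximant $g$ together with parts of $\hat f$ or of the data.

LEMMA 4. *Let $k\le n$, $g\in\mathcal M_k$ and $\epsilon\ge d_H^2(f_0,g)$. Take $\delta,\kappa,\Lambda,\Gamma$ as in Theorem 1, suppose $\lambda\ge\Lambda$, and put $H=nd_H^2(f_0,\hat f)$. There are nonnegative random variables $m$, $N$ and $Y$ with*

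$$EN\le C(n\epsilon+1),\qquad EY\le C(n\epsilon+1+e^{-\kappa}\Gamma),$$

*such that*

$$(\lambda-\Lambda)m+\delta H/8\le Y+C(k\lambda+LN), \tag{11}$$

$$\delta H/8\le\Lambda m+Y+2k\lambda+2N, \tag{12}$$

$$(\lambda-\Lambda)\hat k\le Y+C(k\lambda+\lambda N+LN). \tag{13}$$

PROOF. Take $S=1$. Let $G=\{f_0\le4g,\ g\ge n^{-3}\}$, and let $N$ count the observations outside $G$. Write $\sum_G$ for a sum over the observations in $G$. We have $P_0(f_0>4g)\le4\epsilon$ and

$$\int_{g<n^{-3}}g\le n^{-3/2}\int\sqrt g\le Cn^{-3/2}\sqrt k\le C/n.$$

Hence $P_0(G^c)\le4\epsilon+C/n$, which bounds $EN$. Let $T=\sum_G\log(f_0/g)$. Since

$$\int_Gf_0\Big(\frac{f_0}g-1\Big)=\int_G\frac{(f_0-g)^2}g+\int_{G^c}(g-f_0)\le9\epsilon+\frac Cn,$$

we have $ET_+\le\log(1+Ee^T)\le C(n\epsilon+1)$.

Let $B$ be the union of the cubes of side $2\rho$ centered at the means of $g$. Write $\hat f=f_1+f_2$, where $f_1$ collects the components with means in $B$. Let $m$ be their number and let $w=\int f_2$. Every permitted component satisfies

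$$\phi(x;\mu,\Sigma)\le s^{-d}\phi(x;\mu,I), \tag{14}$$

which is at most $n^{-4}$ when $|x-\mu|\ge\rho/2$. So each point of $G$ is within $\rho/2$ of a mean of $g$, and consequently $f_2\le n^{-4}\le g/n$ on $G$.

Apply Theorem 1 with $b=g/n+f_01_{G^c}$, and put $u=f_1+b$. Then $u\ge\hat f$ on $G$ and $u\ge f_0$ off $G$, so

$$\sum\nolimits_G\log(\hat f/g)\le W(u)+n\int b-nw+T.$$

Also $d_H^2(u,f_0)\ge\frac12d_H^2(\hat f,f_0)-\int b-w$. Set $Y=Z+T_++2n\int b$, whose mean obeys the stated bound. Then (4) gives

$$\sum\nolimits_G\log(\hat f/g)\le\Lambda m-\delta H/8+Y. \tag{15}$$

*First competitor.* Let $\bar g$ be the average of the $2^dk$ densities $\phi(\cdot\,;v,I)$, where $v$ runs over the vertices of the cubes in $B$. For $\mu\in B$ and any $x$, some vertex $v$ has $|x-\mu|^2\ge|x-v|^2-d\rho^2$. This follows coordinate by coordinate from $(t-y)^2\ge(|t|-\rho)^2-\rho^2$ for $|y|\le\rho$. By (14), $f_1\le e^{CL}\bar g$ everywhere. The density

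$$h=\Big(1-\frac2n\Big)g+\frac1nf_2+\frac{2-w}n\,\bar g$$

has at most $\hat k-m+(2^d+1)k$ components, and $\hat f\le e^{CL}h$. Since $\hat f$ maximizes (1),

$$\lambda m-(2^d+1)k\lambda\le\sum_i\log\frac{\hat f}h(X_i)\le\sum\nolimits_G\log(\hat f/g)+4+CLN.$$

With (15), this proves (11).

*Second competitor.* We use the midpoint, as is customary in convex models (van de Geer 1993, Baraud and Birgé 2018). It has at most $\hat k+k$ components, so

$$\sum_i\log\frac{2\hat f}{\hat f+g}(X_i)\ge-k\lambda. \tag{16}$$

Each summand is at most $\log2$, and also at most $\frac12\log(\hat f/g)$. Use the first bound off $G$ and the second on $G$. Then (15) gives (12).

*Third competitor.* Let $h=(1-1/n)g+(nN)^{-1}\sum_{X_i\notin G}\phi(\cdot\,;X_i,s^2I)$, or $h=g$ if $N=0$. At the observations outside $G$ we have $\hat f\le n^2h$. Thus

$$\lambda(\hat k-k-N)\le\sum\nolimits_G\log(\hat f/g)+2+2LN,$$

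and (13) follows from (15) and $m\le\hat k$. □

PROOF OF THEOREM 2. Since $d_H^2\le2$ for densities, it is enough to consider $k\le n$. Take $\delta=1/\log n$ and $\kappa=(1-\delta)(\lambda-4)$. Then $\Lambda=\lambda-1$ and $e^{-\kappa}\le Cn^{-r/2}$. Moreover $L\le C\log n$ and

$$\frac{(d+1)^2}4\cdot\frac{d+3}{d+2}<\frac r2.$$

So $e^{-\kappa}\Gamma\le C(L+k)$. Taking expectations in (11) and (13) gives $EH\le CL^2(k+n\epsilon)$ and $E\hat k\le CL(k+n\epsilon)$. Now optimize over $k$ and $g$. □

PROOF OF THEOREM 3. Again let $k\le n$. Take $\delta=1/2$ and $\kappa=rL$. Then $e^{-\kappa}\Gamma\le C$, $\Lambda\le3rL$ and $\lambda-\Lambda\ge\lambda/4$. By (11),

$$\Lambda m\le C(Y+kL+L^2N/\lambda).$$

Insert this in (12), take expectations and optimize. The bound on $E\hat k$ follows from (13). □

THEOREM 4. *Let $s\to0$ and $S\to\infty$. Then $E\,d_H^2(f_0,\hat f)\to0$ for every density $f_0$ in each of the following cases:*

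*(i) $d$ is arbitrary and $\lambda=4rL^2=o(n)$;*

*(ii) $d=1$, $\lambda=\frac32\log n$ and $S/s\le n^{4/3}$.*

PROOF. Given $0<\epsilon<1$, fix a finite Gaussian mixture $g$ with $d_H^2(f_0,g)\le\epsilon$. Let $k$ be its number of components. Then $g\in\mathcal M_k$ for large $n$, so (i) follows from Theorem 3.

For (ii), use (13) with $\delta=0.01$ and $\kappa=1.4\log n$. For large $n$ it gives $E\hat k\le C(k+n\epsilon+n^{0.1})$. Thus $\hat k+k\le n\sqrt\epsilon$, except on an event of probability at most $C\sqrt\epsilon+o(1)$.

Let $\psi=(\hat f-g)/(\hat f+g)$, so that $|\psi|\le1$. A linear combination of $j$ univariate Gaussians has at most $2(j-1)$ sign changes (Kalai, Moitra and Valiant 2010; equal variances follow by perturbation). So each set $\{\psi>t\}$ is a union of at most $\hat k+k$ intervals.

Let $P_n$ be the empirical distribution, and let $D$ be the supremum of $|P_n-P_0|$ over unions of at most $n\sqrt\epsilon$ intervals. This class has VC dimension at most $2n\sqrt\epsilon$, so $ED\le C\epsilon^{1/4}$. Off the exceptional event, integration over $t$ gives $|P_n\psi-P_0\psi|\le2D$. By (16), $P_n\psi\ge P_n\log(1+\psi)\ge-k\lambda/n$. Hence

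$$\frac12d_H^2(\hat f,g)\le\frac12\int\frac{(\hat f-g)^2}{\hat f+g}=-\int\psi g\le2\sqrt\epsilon+2D+\frac{k\lambda}n.$$

It follows that $\limsup E\,d_H^2(f_0,\hat f)\le C\epsilon^{1/4}$, and $\epsilon$ was arbitrary. □

## 4. SATURATION RATES IN HELLINGER DISTANCE

To use these theorems we need to bound $R_n$. Gaussians with signed coefficients approximate as well as wavelets and curvelets (Hangelbroek and Ron 2010; Erb, Hangelbroek and Ron 2019). Here the coefficients must be nonnegative, even near zeros and jumps of $f_0$.

We first dispose of the constraints on the scales. Define the affine invariant quantity

$$\Delta_n(f_0)=\inf\{d_H^2(f_0,g)+k/n\},$$

where $k\ge1$ and $g$ is any nonnegative combination of $k$ Gaussians.

LEMMA 5. *Suppose that $\{|x|>S\}$, and every slab of width $2s$, have $P_0$-probability at most $A/n$. Then $\Delta_n\le R_n\le C(1+A)\Delta_n$.*

PROOF. Only the second inequality needs proof. Given $g$, let $g_2$ be the sum of its components that violate $s^2I\le\Sigma\le S^2I$. For each component that is too thin, take the slab of width $2s$ centered at its mean and orthogonal to its thinnest direction. Let $F$ be the union of these slabs with $\{|x|>S\}$. Each component of $g_2$ puts at least a quarter of its mass in $F$. Therefore

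$$\int g_2\le4\int_Fg\le8P_0(F)+8d_H^2(f_0,g)\le\frac{8A(k+1)}n+8d_H^2(f_0,g).$$

Delete $g_2$ and normalize what remains. Normalizing at most doubles the distance to $f_0$. If nothing remains, any member of $\mathcal M_k$ obeys the same bound. □

### 4.1. Polynomials on a Simplex

A *piece of degree $q$* is a function that vanishes outside a simplex and, inside it, is a polynomial of degree at most $q$ in the barycentric coordinates with nonnegative coefficients.

LEMMA 6. *If $v$ is a sum of $m\ge1$ pieces of degree $q\ge\log n$, then*

$$\Delta_n(f_0)\le C\big\{d_H^2(f_0,v)+mq^{4d+4}/n\big\}.$$

PROOF. Let $M\ge q$ be an integer and $\xi=2^{-M}$. We first construct, for each integer $0\le j\le M$, a nonnegative combination $w_j$ of $CM^3$ univariate Gaussians such that

$$|w_j(t)-t^j1_{t>0}|\le C\xi\ \text{ on }(-\infty,0]\cup[\xi,1],\qquad w_j(t)\le C2^jM^2e^{-|t|}\ \text{ on }\mathbb R. \tag{17}$$

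Let $\gamma$ be the normal density with mean 1 and standard deviation $1/(5M)$. Put $\alpha=\int_{1/2}^2y^{-j-1}\gamma(y)\,dy\ge1/3$ and

$$I(t)=\alpha^{-1}\int_{\xi/2}^2\gamma(t/u)\,u^{j-1}du.$$

For $\xi\le t\le1$ we have $I(t)=\alpha^{-1}t^j\int_{t/2}^{2t/\xi}y^{-j-1}\gamma(y)\,dy$. This differs from $t^j$ by at most $6(2/\xi)^{M+1}e^{-25M^2/8}\le C\xi$. The measure $u^{j-1}du$ on $[\xi/2,2]$ has mass at most $2^j(M+2)$. Also $\gamma(t/u)\le\gamma(0)$ for $t\le0$, and $\gamma(t/u)\le CMe^{-|t|}$ for all $t$. So $I$ satisfies (17).

On each of the $M+2$ dyadic subintervals of $[\xi/2,2]$, replace $u^{j-1}du$ by its Gauss quadrature rule with $p$ nodes. This preserves positivity and mass, and hence the second bound in (17). For real $t$ and $|\arg u|\le\pi/8$ we have $\operatorname{Re}(t/u-1)^2\ge-1$, so $|\gamma(t/u)|\le e^{CM^2}$. By Bernstein's bound for polynomial approximation of analytic functions, the quadrature error is at most $e^{CM^2-cp}$, uniformly in $t$. Taking $p$ to be a large multiple of $M^2$ gives $w_j$.

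By affine invariance, consider the standard simplex, with barycentric coordinates $y_0,\dots,y_d$. Approximate a monomial $\prod_iy_i^{j_i}$ on it by $\prod_iw_{j_i}(y_i)$. A product of Gaussian functions of $y_0,\dots,y_d$ is an atom on $\mathbb R^d$, so the approximant is a sum of $CM^{3d+3}$ atoms.

Where all $y_i\ge\xi$, the error is at most $C\xi$. Where some $y_i\le0$, apply the first part of (17) to that factor and the second part to the others. On the slabs $0<y_i<\xi$, use the second part alone. Any $d$ of the $y_i$ are coordinates on $\mathbb R^d$, so the total $L_1$ error is at most $C2^qM^{2d+2}\xi$.

The monomial has integral $\prod_ij_i!\big/(d+\sum_ij_i)!\ge e^{-Cq}$. If $M$ is a large multiple of $q$, the relative $L_1$ error is therefore at most $1/n$. A piece has at most $(q+1)^{d+1}$ monomials. We obtain a sum $g$ of $Cmq^{4d+4}$ atoms with $\int|g-v|\le n^{-1}\int v$. Since $\int v\le2+2d_H^2(f_0,v)$, the lemma follows. □

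### 4.2. Densities on the Line

For $d=1$, define

$$\Pi_n(f_0)=\inf\Big\{\int(\sqrt{f_0}-P)^2+\frac mn\Big\}.$$

Here $P$ is a polynomial of degree at most $\log n$ on each of $m\ge1$ arbitrary disjoint bounded intervals, and is zero elsewhere. It may take either sign.

THEOREM 5. *For every density $f_0$ on the line,*

$$\frac{c}{\log n}\,\Pi_n(f_0)\le\Delta_n(f_0)\le C(\log n)^9\,\Pi_n(f_0).$$

The left inequality is a root-density version of a familiar fact (Chan et al. 2014). The right inequality is the one that gives rates.

PROOF. Given $P$, cut each interval at the real parts of the zeros $z_i$ of its polynomial. On each resulting interval, $P^2$ is a nonnegative multiple of $\prod_i\{|x-\operatorname{Re}z_i|^2+(\operatorname{Im}z_i)^2\}$, and each $|x-\operatorname{Re}z_i|$ is a nonnegative affine function. So $P^2$ is a sum of at most $m(1+\log n)$ pieces of degree $2\log n$. Since $d_H^2(f_0,P^2)\le\int(\sqrt{f_0}-P)^2$, Lemma 6 gives the right inequality.

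Conversely, let $g=\sum_{j\le k}p_j\phi_j$, where we may assume $\int g\le C$. Truncate each component at $\sqrt{2\log n}$ standard deviations, losing mass at most $C/n$. Divide each retained interval into $C\log n$ equal parts. The common refinement has at most $Ck\log n$ intervals.

Consider one of them, with center $x_0$ and half-length $h$. If $C$ is large, every component retained there has $|\log\phi_j(z)-\log\phi_j(x_0)|\le1$ on the complex disc $|z-x_0|\le3h$. The sum $\tilde g$ of the retained components therefore has positive real part on the disc, and $|\tilde g|\le e\,\tilde g(x_0)$ there. So $\sqrt{\tilde g}$ is analytic on the disc. On the interval, $\tilde g\ge\tilde g(x_0)/e$, and the Taylor polynomial of $\sqrt{\tilde g}$ of degree $\lfloor\log n\rfloor$ has relative error at most $C/n$. This proves the left inequality. □

### 4.3. Log-Concave Densities

Put $\theta_1=4/5$, and $\theta_d=2/(d+1)$ for $d\ge2$.

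THEOREM 6. *If $f_0$ is log-concave on $\mathbb R^d$, then $\Delta_n(f_0)\le(\log n)^Cn^{-\theta_d}$.*

We use a standard covering by Macbeath regions, together with the following result.

LEMMA 7. (Bárány and Larman 1988.) *Let $K$ be a convex body of volume one. For $x\in K$, let $D_x=(K-x)\cap(x-K)$ and $\omega(x)=\operatorname{vol}D_x$. Then $\operatorname{vol}\{x\in K:\omega(x)\le t\}\le Ct^{2/(d+1)}$.*

PROOF OF THEOREM 6. Write $f_0=\|f_0\|_\infty e^{-V}$, with $V$ closed and convex and $\min V=0$. By convexity, $\|f_0\|_\infty\operatorname{vol}\{V\le t\}\le et^d$ for $t\ge1$. Hence $K=\{V\le M\}$, with $M=C\log n$, has $P_0(K^c)\le1/n$. By affine invariance assume $\operatorname{vol}K=1$, so that $\|f_0\|_\infty\le eM^d$.

*The cells.* If $y\in x+tD_x$ and $t<1$, convexity gives $(1-t)D_x\subset D_y\subset(1+t)D_x$. Consequently, if $x+D_x/10$ meets $x'+D_{x'}/10$, then $D_x\subset2D_{x'}$ and $D_{x'}\subset2D_x$.

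Choose a maximal family of points $x_i$ in $\{\omega\ge1/n\}$ for which the sets $x_i+D_{x_i}/(40d)$ are disjoint. By John's theorem, there are parallelepipeds $Q_i$ centered at $x_i$ with

$$x_i+D_{x_i}/(10d)\subset Q_i\subset x_i+D_{x_i}/10.$$

By maximality, the $Q_i$ cover $\{\omega\ge1/n\}$. Comparing volumes of the disjoint sets shows that each $Q_i$ meets at most $C$ others. The same comparison and Lemma 7 show that at most $Ct^{-(d-1)/(d+1)}$ indices have $t\le\omega(x_i)<2t$. The uncovered part of $K$ has volume at most $Cn^{-2/(d+1)}$.

*One cell.* Map $Q_i$ affinely onto $[-1,1]^d$. Its tenfold dilate lies in $K$, so $V$ becomes $CM$-Lipschitz on the cube. Put $\beta=4$ if $d=1$ and $\beta=2/(d-1)$ otherwise. We claim that, for each integer $m\ge1$, there is a function $\tilde V$, affine on each of $Cm$ simplices tiling the cube, with

$$V\le\tilde V\le CM,\qquad\int(\tilde V-V)^2\le CM^2m^{-\beta}. \tag{18}$$

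For $d\le2$ we follow Dudley (1974). Among pairs $(x,y)$ with $y$ a subgradient at $x$, choose $m$ pairs $(x_j,y_j)$ whose values of $x+y/M$ form a $Cm^{-1/d}$-net. For the nearest chosen pair, the tangent plane has error at most $\langle y-y_j,x-x_j\rangle\le CMm^{-2/d}$ at $x$. Take the maximum of the tangent planes, raised by this amount. By Euler's formula, its regions of linearity can be cut into $Cm$ simplices. This gives (18).

For $d\ge3$, use a grid of cubes of side $h\asymp m^{-1/d}$. Let $e_Q\le CMh$ be the largest error, on a small cube $Q$, of a tangent plane at its center. It is attained at a vertex, and is bounded by the second difference of $V$ along the corresponding diagonal. Along any diagonal line these nonnegative second differences sum to at most $CMh$. There are $Ch^{1-d}$ such lines, so $\sum_Qe_Q\le CMh^{2-d}$. Raise each plane by $e_Q$. The integrated squared error is at most $h^d\sum_Qe_Q^2\le CM^2h^3$. Since $3/d\ge2/(d-1)$, (18) follows.

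*Assembly.* Use $\|f_0\|_\infty e^{-\tilde V}$ on $Q_i\setminus\bigcup_{j<i}Q_j$. Only boundedly many $Q_j$ are removed, so the number of simplices grows by a constant factor. On a simplex, $e^{-\tilde V}$ is a multiple of $\exp(\sum_lc_ly_l)$ in barycentric coordinates, with $0\le c_l\le CM$. Truncating the exponential series gives a piece of degree $C\log n$, with relative error at most $1/n$.

Now apply Lemma 6. Up to powers of $\log n$, a cell with $\omega(x_i)\in[t,2t)$ contributes $tm^{-\beta}+m/n$. With $m=\lceil(nt)^{1/(1+\beta)}\rceil$, this is at most $C(nt)^{1/(1+\beta)}/n$. Multiplying by the number of such cells gives at most $Cn^{-\theta_d}$ for each of the $C\log n$ dyadic values of $t\in[1/n,1]$. □

## 5. RATES OF CONVERGENCE

Write $a_n\lesssim b_n$ if $a_n\le(\log n)^Cb_n$ for large $n$. In this section constants may depend on $f_0$. We consider two settings, in each of which the estimator is completely specified.

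(I) The penalty is BIC, $s=1/n$ and $S=n^{1/(d+2)}$. The one-dimensional projections of $P_0$ have uniformly bounded densities, and $E|X|^{d+2}<\infty$.

(II) The penalty is $\lambda=4rL^2$, and $S=1/s=\exp\{(\log n)^2\}$. For some $p>0$, both $\int f_0^{1+p}$ and $E|X|^p$ are finite.

THEOREM 7. *In either setting, $E\,d_H^2(f_0,\hat f)\lesssim\Delta_n(f_0)$ and $E\hat k\lesssim n\Delta_n(f_0)$. Moreover, for every $0<\theta<1$,*

$$E\,d_H^2(f_0,\hat f)\lesssim n^{-\theta}\quad\text{if and only if}\quad\Delta_n(f_0)\lesssim n^{-\theta}.$$

*When $d=1$, all of this holds with $\Pi_n$ in place of $\Delta_n$.*

PROOF. The hypothesis of Lemma 5 holds with a fixed $A$. In (I) this follows from the bounded projections and Markov's inequality. In (II), intersect the slab with the ball of radius $n^{1/p}$ and use the inequalities of Hölder and Markov. Theorems 2 and 3 now give the upper bounds.

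Conversely, suppose the risk is $\lesssim n^{-\theta}$. For $n'>n$, use the estimator based on $n$ observations as a candidate in the definition of $\Delta_{n'}$. Taking expectations shows that, for some $a$ and all large $n$,

$$\Delta_{n'}\le E\,d_H^2(f_0,\hat f)+\frac{E\hat k}{n'}\le(\log n)^a\Big\{n^{-\theta}+\frac n{n'}\Delta_n\Big\}.$$

Put $D_n=n^\theta\Delta_n$. Given a large $n'$, take $n=\lfloor n'(\log n')^{-(a+1)/(1-\theta)}\rfloor$. The last display gives $D_{n'}\le(\log n')^C+D_n/2$. By induction, $D_n\lesssim1$. The final assertion follows from Theorem 5. □

### 5.1. Inhomogeneous Smoothness

Let $f_0$ be supported on $[0,1]$, with $\sqrt{f_0}$ in the Besov space $B^\alpha_{p,\infty}[0,1]$ and $\alpha>(1/p-1/2)_+$. Piecewise polynomials of a fixed degree with $m$ free knots approximate $\sqrt{f_0}$ in $L_2$ at rate $m^{-\alpha}$ (DeVore 1998, Section 6). Also $\sqrt{f_0}\in L_q$ for some $q>2$. Hence

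$$E\,d_H^2(f_0,\hat f)\lesssim n^{-2\alpha/(2\alpha+1)}$$

in setting (II), and for BIC whenever $f_0$ is bounded. This holds for all such $\alpha$ and $p$ with the same estimator. The density may vanish or have jumps.

### 5.2. The Log-Normal Density

Priebe (1994) found that a few dozen Gaussians fit a large log-normal sample well. Divide $\{|\log x|\le\sqrt{2\log n}\}$ into $C\log n$ intervals of equal logarithmic length. The Taylor argument in Theorem 5 then gives $\Pi_n\le C(\log n)/n$ for the standard log-normal density. So BIC has risk $\lesssim1/n$, and its expected number of components is at most a power of $\log n$.

### 5.3. Shape Constraints

Log-concave densities satisfy the conditions in (I). By Theorem 6 and (2), BIC has risk $\lesssim n^{-\theta_d}$ at every log-concave density and at every finite mixture of them. The exponent matches the minimax lower bound of Kim and Samworth (2016).

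### 5.4. Heavy Tails

Let $d=1$ and $f_0=\int\phi(\cdot\,;\mu,\sigma^2)\,dP$. Suppose that $0<\sigma_0\le\sigma\le\sigma_1$ and $\int|\mu|^pdP<\infty$ for some $p>0$, however small. Then $f_0$ is a location mixture with variance $\sigma_0^2$ whose mixing measure has a finite $p$th moment.

Discard the mass outside $[-T,T]$, and use Gauss quadrature with $C\log n$ nodes on each remaining unit interval. The map $\mu\mapsto\phi(\cdot\,;\mu,\sigma_0^2)$ is entire with values in $L_1$, so the quadrature error is at most $1/n$. Hence $R_n\le C\{T^{-p}+T(\log n)/n\}$. With the tuning in (I), Theorem 2 gives

$$E\,d_H^2(f_0,\hat f)\lesssim n^{-p/(p+1)}.$$

This is the minimax exponent (Kim and Guntuboyina 2022), attained by Zhang (2009) when the variance is known. No long-tailed component is needed.

By contrast with Theorem 4, no sequence $k_n=o(n)$ fixed in advance protects against all tails. The next result exhibits the inconsistency suspected by Genovese and Wasserman, although for unrestricted means and for heavier tails than they considered. A similar mechanism affects $k$-means clustering (Blanchard, Jaffe and Zhivotovskiy 2025).

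PROPOSITION. *Let $d=1$, $1\le k_n=o(n)$ and $0<s_n\le S_n$. There is a density $f_0=\int\phi(\cdot\,;\mu,1)\,dP(\mu)$ for which the maximum likelihood estimator $\tilde f$ over $\mathcal M_{k_n}$ has $\limsup E\,d_H^2(f_0,\tilde f)=2$.*

PROOF. Put $\pi_l=(k_{n_l}/n_l)^{1/2}$, with $n_l$ increasing so fast that $\sum_l\pi_l\le1$ and $n_l\sum_{j>l}\pi_j\to0$. At stage $l$, spread mass $\pi_l$ equally over $n_l^3$ points. Each point is to exceed both $n_l^3$ times every earlier point and a number $z_l$, which we may take as large as we wish. Put the remaining mass at zero.

Let $n=n_l$ and $k=k_n$. With probability tending to one, at least $k$ observations come from stage $l$, no two come from the same point of that stage, and none comes from a later stage. With probability tending to one, therefore, the $k$ largest observations satisfy $Y_{j+1}\le Y_j/n^2$ and $Y_k\ge z_l/2$, while all the others have $|X_i|\le Y_k/n^2$.

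Let $Q=\sum_i\min_j(X_i-\mu_j)^2$. Any mixture with means $\mu_j$ has log-likelihood at most $-n\log s-Q/(2S^2)$. Equal weights and scales $S$ give at least $-n\log(3kS)-Q/(2S^2)$. The means $Y_1,\dots,Y_{k-1},Y_k/n$ have $Q\le Y_k^2\{1-1/n+O(n^{-2})\}$. So, if $z_l$ is large enough, the means of $\tilde f$ have $Q\le Y_k^2\{1-1/(2n)\}$.

Each of $Y_1,\dots,Y_k$ then has a mean within distance $Y_k\{1-1/(4n)\}$. These means are distinct, so all $k$ means are at least $Y_k/(4n)$. For large $z_l$, the mass that $\tilde f$ gives to $(-\infty,n]$ tends to zero, while the $P_0$-mass of this set tends to one. □

## 6. CONCLUDING REMARKS

Likelihood methods are usually regarded as tied to Kullback-Leibler approximation. For Gaussian mixtures with a penalty proportional to the number of components, Hellinger approximation governs the rate. Observations that a good approximant explains badly can be absorbed by extra components, at a limited cost to the rest of the fit.

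Three questions remain. First, we have not shown that our powers of $\log n$ are best possible. In particular, we do not know whether the ordinary BIC penalty allows a constant in front of the bias, as the larger penalty does. Second, consistency at every density is proved for ordinary BIC only when $d=1$. Third, our results concern the global maximizer of (1). The proofs compare it with only three competitors, so it would be interesting to know whether a practical search over mixtures can achieve the same guarantees.
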